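# Sharp Null Variance Bounds for Win Statistics in Terms of the Tie Probability, with Application to Sequential Design

Claude

*Autonomous unpublished manuscript*

## Summary

The information in a fixed or sequential Win Ratio trial is governed by a variance parameter $\zeta$, which is often obtained by simulating a complete joint model of the outcomes. We determine which values $\zeta$ can take when the arms share a distribution and only the tie probability $p$ is known. For every win rule, transitive or not, $\zeta\le\zeta^*(p)\le(1-p^2)/3$, where $\zeta^*$ is explicit and attained. For $Q$ tiers of continuous event times under common independent censoring, the possible values are exactly

$$\frac19\Big\{1+\frac{2}{(2Q-1)^2}\Big\}(1-p)^{3/2}\le\zeta\le\frac{1-p^{3/2}}{3}.$$

Three consequences follow. First, under local alternatives with nearby arm distributions, the Yu–Ganju sample size is asymptotically sufficient for every win rule, and we give the smallest sample size with this guarantee. Second, in these censored hierarchies the largest probability that three patients from one distribution beat one another cyclically is $2Q(Q-1)/\{3(2Q-1)^2\}$. Third, if their records stay fixed between analyses and win and loss probabilities are equal, the canonical joint distribution holds in the limit whenever $N(1-p)^{3/2}\to\infty$, for any number of tiers. This rate is sharp, and equivalence margins can destroy the conclusion.

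**Key words:** Win Ratio; Net Benefit; Sample Size; Sequential Design; Intransitivity; Hierarchical Composite Endpoint

## 1. Introduction

A hierarchical composite endpoint compares two patients on their most serious outcome and consults lesser outcomes only to resolve ties (Finkelstein and Schoenfeld, 1999). The resulting wins and losses are summarized by the Net Benefit (NB; Buyse, 2010) or the Win Ratio (WR; Pocock et al., 2012). Bebu and Lachin (2016) gave the large-sample theory. Zhang and Wu (2024) derived the canonical joint distribution of the sequential statistics when records do not change between analyses; see also Bergemann and Hanson (2026). Mao and Kim (2026) treat continuing follow-up.

These results leave the planner with an unknown variance. Mao, Kim and Miao (2022) compute it from a model. The algorithm of Zhang and Wu (2024) requires every marginal distribution, a copula and a simulated super-population. Zhang et al. (2026) develop model-based planning further. The popular shortcut of Yu and Ganju (2022) needs only the tie probability $p$. In effect it uses $(1-p^2)/3$, the variance parameter of a ranking with equally likely tied groups.

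Censored comparisons, however, do not form a ranking: they produce cycles (Oakes, 2020). To our knowledge it has not been established whether the shortcut errs on the safe side, how large its error can be, or how frequent cycles can be. Nor has it been shown that the variance stays away from zero, which the canonical limit requires. The sharp variance bounds of Birnbaum and Klose (1957) and Phaibulpanich (2026) concern a single uncensored ordered outcome.

We answer these questions by finding the exact range of the null variance. The universal upper bound reduces to Razborov's (2008) theorem on triangle densities. The lower bound rests on a fact specific to hierarchies: the highest tier separating three patients changes at most $Q-1$ times during follow-up. A sharp inequality for curves in Hilbert space turns this fact into the optimal constant for every $Q$.

Section 2 gives the setting. Section 3 states the bounds and their consequences for cycles and for the canonical joint distribution. Section 4 covers power and sample size. Sections 5 and 6 give numerical values and an illustration, and Section 7 concludes. Proofs are in the Appendix.

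## 2. Derived Win Statistics for Fixed Design

### 2.1 Basic Setting

Let $\mathcal D_1,\dots,\mathcal D_m\sim P$ and $\mathcal D'_1,\dots,\mathcal D'_n\sim P'$ be independent treated and control records. A *win rule* is a measurable antisymmetric function $h$ with values in $\{1,0,-1\}$, denoting win, tie and loss. Write $h_{ij}=h(\mathcal D_i,\mathcal D_j')$, and let $\varphi_w$ and $\varphi_l$ indicate $h=1$ and $h=-1$.

The win and loss proportions $U_w,U_l$ have means $\tau_w,\tau_l$. The NB is $\Delta U=U_w-U_l$ and the WR is $\Theta U=U_w/U_l$, with estimands $\Delta\tau$ and $\Theta\tau$. Put

$$d=\tau_w+\tau_l,\qquad p=1-d,\qquad \xi_{10}=\operatorname{Var}E(h_{11}\mid\mathcal D_1),\qquad \xi_{01}=\operatorname{Var}E(h_{11}\mid\mathcal D_1').$$

When $P=P'$, both variance components equal

$$\zeta=E\{h(\mathcal D_1,\mathcal D_2)h(\mathcal D_1,\mathcal D_3)\}.$$

The first-order variances of $\Delta U$ and $\log\Theta U$ are then $\zeta(1/m+1/n)$ and $(4\zeta/d^2)(1/m+1/n)$.

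For an $m\times n$ array $g$ with row means $\bar g_{i\cdot}$, column means $\bar g_{\cdot j}$ and overall mean $\bar g$, let

$$\operatorname{se}(g)^2=m^{-2}\sum_i(\bar g_{i\cdot}-\bar g)^2+n^{-2}\sum_j(\bar g_{\cdot j}-\bar g)^2.$$

The NB and WR test statistics are $\Delta U/\operatorname{se}(h)$ and $\log\Theta U/\operatorname{se}(\varphi_w/U_w-\varphi_l/U_l)$.

### 2.2 Censored Hierarchical Endpoints

Call a win rule a *weak order* if the relation $h\ge0$ is transitive.

**Assumption 1** (*Common Independent Censoring*). A record is determined by a latent history $X$ and one follow-up time $C\in[0,\infty)$. The time $C$ is independent of $X$ and has the same distribution function $F$ in both arms. Two patients are compared over their shared follow-up: $h(\mathcal D,\mathcal D')=h_{C\wedge C'}(X,X')$, with $h_u$ jointly measurable.

**Assumption 2** (*Ranking at Equal Follow-up*). Each $h_u$ is a weak order.

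**Assumption 3** (*Persistent Tiers*). There are weak orders $h_{1,u},\dots,h_{Q,u}$, and $h_u$ is the first nonzero one among them, or zero if all vanish. A win within a tier is permanent: $h_{q,u}(X,X')=1$ implies $h_{q,v}(X,X')=1$ for $v\ge u$.

**Assumption 4** (*Continuous Event Times*). Assumption 3 holds with $h_{q,u}=\operatorname{sign}(T_q\wedge u-T_q'\wedge u)$, where $T_q\in(0,\infty]$ has no finite atoms.

**Remark 1.** Assumption 4 implies Assumption 3, which implies Assumption 2. Dependence among the tiers is unrestricted, but $C$ must be independent of them jointly. A nonfatal event prevented by death has time $\infty$. Assumption 3 also admits binary, ordinal and continuous outcomes compared without a margin, provided they are available for everyone or for everyone followed to a fixed visit. Recurrent event counts satisfy Assumption 2. None of the assumptions makes the observed rule $h$ transitive. □

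## 3. Sharp Bounds on the Null Variance

### 3.1 Arbitrary Win Rules

For three independent patients from $P$, let $t_1$ and $t_3$ be the probabilities that exactly one pair and all three pairs are decided. Let $t_{\rm ch}$ be the probability of a *chain*, in which one patient beats a second, the second beats a third, and the remaining pair ties. Let $t_{\rm cyc}$ be the probability of a cycle.

**Lemma 1** (*Triple Identity*). If $P=P'$, then

$$6\zeta=3d-t_3-t_1-4t_{\rm ch}-8t_{\rm cyc}.$$

Without ties, this is the circular-triad formula of Kendall and Babington Smith (1940).

For an integer $j\ge1$ and $1/(j+1)\le p\le1/j$, define

$$w=\frac{1+\sqrt{\{(j+1)p-1\}/j}}{j+1},\qquad \zeta^*(p)=\frac{1-jw^3-(1-jw)^3}{3},$$

and set $\zeta^*(0)=1/3$. This function is continuous, and $\zeta^*(p)=(1-p)/2$ for $p\ge1/2$.

**Theorem 1** (*Largest Variance of Any Win Rule*). If $P=P'$, every win rule satisfies

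$$\zeta\le\zeta^*(p)\le\frac{1-p^2}{3}.$$

The first bound is attained by an uncensored ordinal outcome with category probabilities $w,\dots,w,1-jw$, or by a continuous outcome if $p=0$. The second is an equality exactly when $p=0$ or $1/p$ is an integer.

**Remark 2.** Theorem 1 allows margins, any number of tiers and any censoring mechanism shared by the arms. In Lemma 1, the Yu–Ganju value corresponds to Goodman's (1959) bound $t_3\ge d(2d-1)$, and $\zeta^*$ to Razborov's sharp version of it. □

### 3.2 Censored Hierarchies

Under Assumption 1, write $C=F^{-1}(V)$ with $V$ uniform on $(0,1)$, and let $H_x=h_{F^{-1}(x)}$. For a treated history $X$ and a control history $X'$, put

$$r_x=E\{H_x(X,X')\mid X\},\qquad y_x=\int_0^xr_s\,ds.$$

**Lemma 2** (*Decomposition over Follow-up*). Under Assumption 1,

$$\xi_{10}+\Delta\tau^2=\int_0^1(1-x)^2Er_x^2\,dx+2\int_0^1Ey_x^2\,dx.$$

The second term is the only place where reversals of a comparison can cause cancellation. The next theorem determines how small it can be. Let

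$$c_Q=\frac19\Big\{1+\frac2{(2Q-1)^2}\Big\},$$

so that $c_1=1/3$, $c_2=11/81$ and $c_3=3/25$.

**Theorem 2** (*Exact Range under Censoring*). Suppose that $P=P'$ and Assumption 1 holds. Fix $p\in[0,1)$.

1. Under Assumption 2, $\zeta\ge(1-p)^{3/2}/9$, and the constant $1/9$ is best possible.
2. Under Assumption 3 with $Q$ tiers, the set of possible values of $\zeta$ is $[\,c_Q(1-p)^{3/2},\ \zeta^*(p)\,]$.
3. Under Assumption 4 with $Q$ tiers, it is $[\,c_Q(1-p)^{3/2},\ (1-p^{3/2})/3\,]$.

**Proposition 1** (*Largest Frequency of Cycles*). Under Assumptions 1 and 3, three independent patients from one distribution satisfy

$$t_{\rm cyc}\le\frac{2Q(Q-1)}{3(2Q-1)^2}.$$

Equality is attained with continuous event times. Under Assumptions 1 and 2, $t_{\rm cyc}\le1/6$.

For death followed by first hospitalization, the maximum is therefore $4/27$.

**Proposition 2** (*Unequal Arm Distributions*). For any $P,P'$ and any win rule, $\xi_{10}+\xi_{01}\le d-\Delta\tau^2$. Under Assumptions 1 and 2,

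$$\xi_{10}+\xi_{01}+2\Delta\tau^2\ge\tfrac29\,d^{3/2}.$$

### 3.3 Canonical Joint Distribution of Sequential Win Statistics

Analysis $k=1,\dots,K$ uses the first $m_k$ treated and $n_k$ control records, which do not change afterwards. Let $N=m_K+n_K$ and $m_0=n_0=0$. Let $Z_k$ be the NB or WR test statistic at analysis $k$, and put $I_k=(\xi_{10}/m_k+\xi_{01}/n_k)^{-1}$. We use the sample size condition of Zhang and Wu (2024).

**Condition C1.** $K$ is fixed, and $(m_k-m_{k-1})/N$ and $(n_k-n_{k-1})/N$ have positive limits for every $k$.

**Theorem 3** (*Uniform Canonical Joint Distribution*). Let the win rule, the censoring distribution and the two arm distributions depend on $N$. Suppose that Assumptions 1 and 2 and Condition C1 hold, that $\tau_w=\tau_l$, and that $N(1-p)^{3/2}\to\infty$. Then

$$\sup_{\text{rectangles }B}\big|\Pr\{(Z_1,\dots,Z_K)\in B\}-\mathcal N(0,\Sigma)(B)\big|\to0,\qquad \Sigma_{kl}=\sqrt{I_k/I_l}\quad(k\le l),$$

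and $I_k\operatorname{se}(h)^2\to1$ in probability at each analysis. For every $\kappa\in(0,\infty)$, the normal limit can fail when $N(1-p)^{3/2}\to\kappa$, even with $P=P'$, one tier and one analysis.

**Remark 3.** Margins can make the variance vanish, through cycles of the kind described by Tversky (1969). Take two uncensored ordinal outcomes with equally likely values $(0,2)$, $(1,1)$ and $(2,0)$. Require a difference exceeding 1 for a win on the first outcome, and any positive difference on the second. The three types beat one another cyclically, so $\zeta=0$ although $d=2/3$.

For $m=n$, the multinomial central limit theorem gives $n\Delta U\Rightarrow3^{-1/2}(G_1G_2-G_3G_4)$ with independent standard normal $G_i$. This is a Laplace distribution. A canonical limit for endpoints with margins thus needs a separate nondegeneracy assumption. □

## 4. Power Analysis and Sample Size Determination

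### 4.1 Theoretical Power

Suppose $m_k/N\to\eta s_k$ and $n_k/N\to(1-\eta)s_k$, where $0<\eta<1$ and $0<s_1<\dots<s_K=1$. The trial rejects if $Z_k\ge b_k$ for some $k$. Define

$$\Pi(\delta)=\Pr(G_k+\delta\sqrt{s_k}\ge b_k\text{ for some }k),$$

where the $G_k$ are jointly normal with mean zero and $\operatorname{Cov}(G_k,G_l)=\sqrt{s_k/s_l}$ for $k\le l$. The finite boundaries $b_k$ satisfy $\Pi(0)=\alpha$.

**Condition C2.** There are couplings of $\mathcal D\sim P$ and $\mathcal D^\circ\sim P'$ such that $E|h(\mathcal D,\mathcal D')-h(\mathcal D^\circ,\mathcal D')|\to0$, where $\mathcal D'\sim P'$ is independent of both.

This holds if the arm distributions merge in total variation. It also holds if $\Delta\tau\to0$ and treatment never worsens a comparison, meaning $h(\mathcal D,\cdot)\ge h(\mathcal D^\circ,\cdot)$ under the coupling.

**Theorem 4** (*Guaranteed Local Power*). Let the rule and the distributions depend on $N$, with $\sqrt N\log\Theta\tau\to\gamma>0$ and tie probability tending to $p<1$. Put

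$$\mathcal P(v)=\Pi\left(\frac{\gamma(1-p)\sqrt{\eta(1-\eta)}}{2\sqrt v}\right).$$

For the NB test and the WR test, the lower limit of the power is at least $\mathcal P(v)$ in each of the following cases.

1. $v=\zeta^*(p)$, for any win rule under Condition C2.
2. $v=(1-p^{3/2})/3$, under Condition C2 and Assumptions 1 and 4.
3. $v=(1-p)/2$, for any win rule and any arm distributions, if $\eta=1/2$.

Under Condition C2 and Assumptions 1 and 3 with fixed $Q$, the upper limit of the power is at most $\mathcal P\{c_Q(1-p)^{3/2}\}$. All four bounds are attained.

### 4.2 Sample Size Determination

To obtain power $1-\beta$ at a target win ratio $\theta>1$, solve $\Pi(\delta)=1-\beta$. Choose $v$ from the applicable case of Theorem 4, and take

$$N=\frac{4v}{(1-p)^2}\cdot\frac{\delta^2}{\eta(1-\eta)\log^2\theta}.\tag{4.1}$$

As $\theta\downarrow1$, this is the smallest sample size, to first order, that guarantees the power throughout the chosen class. It requires no marginal distributions, copula or simulation.

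With $K=1$ and $v=(1-p^2)/3$, (4.1) is the formula of Yu and Ganju (2022). By Theorem 1, their formula is asymptotically sufficient for every win rule under Condition C2. For continuous event times it can be multiplied by $(1-p^{3/2})/(1-p^2)$ without losing the guarantee. This factor tends to $3/4$ as $p\to1$.

## 5. Numerical Analysis

Table 1 evaluates the first factor of (4.1). All entries come from the formulas above.

**Table 1.** Values of $4\zeta/(1-p)^2$, to which the required sample size is proportional.

| $p$ | Yu–Ganju | Maximum, any rule | Maximum, continuous event times | Minimum, $Q=1$ | Minimum, $Q=2$ | Minimum, $Q=3$ |
|---|---|---|---|---|---|---|
| 0 | 1.333 | 1.333 | 1.333 | 1.333 | 0.543 | 0.480 |
| 0.10 | 1.630 | 1.630 | 1.594 | 1.405 | 0.573 | 0.506 |
| 0.25 | 2.222 | 2.222 | 2.074 | 1.540 | 0.627 | 0.554 |
| 0.40 | 3.111 | 3.071 | 2.767 | 1.721 | 0.701 | 0.620 |
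| 0.70 | 7.556 | 6.667 | 6.138 | 2.434 | 0.992 | 0.876 |

Most of the uncertainty appears with the second tier. Further tiers widen the range only slightly.

## 6. Real Data Analysis

For a subgroup of the HF-ACTION trial, Zhang and Wu (2024) report arms of 205 and 221 patients and two event-time tiers. They find $p=0.1126$ and a WR of 1.263, with 95% confidence interval $(1.001,1.594)$. That interval corresponds to a standard error of 0.119 for the log WR.

Using only $p$ and the arm sizes, Theorem 2(3) places the null standard error between 0.074 and 0.124. The local power bound for a fixed one-sided 5% test at this WR is about 60%. Their estimate from the patient-level data is 62.7%.

## 7. Concluding Remarks

The tie probability determines a sharp worst-case local sample size for any win rule. For censored hierarchies without margins, it also determines the best case and a sufficient condition for the canonical joint distribution. The best case arises when successive tiers reverse one another completely, so positively associated outcomes need not come close to it.

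The exact ranges concern $P=P'$, and the power guarantees are local. For unequal arms, Proposition 2 gives a lower bound that does not depend on $Q$; we have not determined the best constant for each $Q$. Under continuing follow-up, the variance bounds apply to each analysis separately, but Theorems 3 and 4 do not apply. The covariance between analyses must then be estimated, as in Mao and Kim (2026).

## Data availability statement

Section 6 uses only the summary statistics published by Zhang and Wu (2024).

# Appendix

## A. Proof of Lemma 1 and Theorem 1

For antisymmetric arrays $g,g'$ on $\{1,2,3\}$, define the bilinear form

$$\Psi(g,g')=\frac12\sum_{i,j,l\text{ distinct}}g_{ij}g'_{il}.$$

This is the symmetrization used by Hoeffding (1948) for Spearman's correlation.

*Lemma 1.* Let $g$ contain the comparisons among three independent patients, and let $J$ count the decided pairs. Then $E\Psi(g,g)=3\zeta$ and $EJ=3d$. The possible configurations are as follows.

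| Configuration | $\Psi(g,g)$ | $J-2\Psi(g,g)$ |
|---|---|---|
| $J=0$ | 0 | 0 |
| $J=1$ | 0 | 1 |
| $J=2$, not a chain | 1 | 0 |
| Chain | −1 | 4 |
| $J=3$, not a cycle | 1 | 1 |
| Cycle | −3 | 9 |

Taking expectations in the last column proves the lemma.

*Theorem 1.* We use the following theorem of Razborov (2008). Among graphs whose order tends to infinity and whose edge density tends to $1-p$, where $1/(j+1)\le p\le1/j$, the smallest limiting triangle density is that of the complete multipartite graph with part proportions $w,\dots,w,1-jw$.

Call these proportions $w_i$. Then $\sum w_i^2=p$, and the minimum triangle density is $1-3p+2\sum w_i^3$. Apply the theorem to the graph of decided pairs in a growing sample of patients. The law of large numbers for U-statistics gives $t_3\ge1-3p+2\sum w_i^3$. By Lemma 1,

$$\zeta\le\frac{3d-t_3}{6}\le\frac{1-\sum w_i^3}{3}=\zeta^*(p).$$

For the stated ordinal outcome, $t_1=t_{\rm ch}=t_{\rm cyc}=0$ and both inequalities are equalities. If $p=0$, then $t_3=1$ and the claim follows directly from Lemma 1. Finally, Cauchy–Schwarz gives $\sum w_i^3\ge(\sum w_i^2)^2$, with equality exactly when the positive $w_i$ are equal. □

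The weaker bound $\zeta\le(1-p^2)/3$ does not need Razborov's theorem. The table gives $3\zeta\le\Pr(J\ge2)$, while Jensen's inequality shows that patient 1 ties with both others with probability at least $p^2$.

## B. Proof of Lemma 2

Since $C\wedge C'=F^{-1}(V\wedge V')$, the conditional expectation of $h$ given $X$ and $V=x$ is $y_x+(1-x)r_x$. Integration by parts, as in the usual proof of Hardy's inequality, gives

$$\int_0^12(1-x)y_xr_x\,dx=\int_0^1y_x^2\,dx.$$

Expand $E\int_0^1\{y_x+(1-x)r_x\}^2dx$ and substitute. □

## C. Proof of Theorem 2

### C.1 Covariance between two follow-up times

Let $P=P'$. Regard $e_x=\sqrt3\,r_x$ and $Y_x=\int_0^xe_s\,ds$ as elements of the Hilbert space of square-integrable functions of $X$. Let $d(x)$ be the probability that $H_x$ decides a pair. Let $a(x)$ be the probability that it does not tie all three members of a triple.

**Lemma 3.** Under Assumptions 1 and 2, $\|e_s\|^2=a(s)$ and $|\langle e_s,e_t\rangle|\le a(s)$ for $s\le t$. Under Assumption 3, there is also a measure $\mu$ on $[0,1]$ of total mass $Q-1$ such that

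$$\langle e_s,e_t\rangle\ge a(s)-2\mu[s,t]\qquad(s\le t).\tag{C.1}$$

*Proof.* Restricting $H_s,H_t$ to a random triple gives $\langle e_s,e_t\rangle=E\Psi(H_s,H_t)$. We need two facts about weak orders $g,g'$ on a triple.

First, $\Psi(g,g')=1$ if one patient loses both comparisons in both orders, or wins both in both orders. The terms in which that patient is the index $i$ sum to 2, and the remaining terms cancel. Every nonzero weak order on a triple has a patient who wins twice or loses twice. In particular, $\Psi(g,g)=\mathbf 1\{g\ne0\}$.

Second, $|\Psi(g,g')|\le1$. Two strict orders differing in at most one pair share their top or bottom patient, so $\Psi=1$. If they differ in at least two pairs, the same reasoning applied to $g$ and $-g'$ gives $\Psi=-1$. A weak order is the average of its strict refinements, so bilinearity proves the bound. Since $\Psi(0,g')=0$, the first assertions of the lemma follow.

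Now let $\lambda(x)$ be the first tier that does not tie the whole triple at $x$, with $\lambda(x)=\infty$ if there is none. By persistence, $\lambda$ is nonincreasing. Suppose $\lambda(s)=\lambda(t)<\infty$. Some patient wins twice or loses twice in that tier at $s$, and continues to do so at $t$. All higher-priority tiers are tied at both times. Hence

$$\Psi(H_s,H_t)=1\quad\text{if }\lambda(s)=\lambda(t)<\infty.\tag{C.2}$$

Let $\sigma_q$ be the infimum of the $x$ at which tier $q$ does not tie the triple, with $\sigma_q=1$ if there is no such $x$. If $\lambda(t)<\lambda(s)<\infty$, then $\sigma_q\in[s,t]$ for $q=\lambda(t)\le Q-1$. Therefore

$$\Psi(H_s,H_t)\ge\mathbf 1\{\lambda(s)<\infty\}-2\sum_{q<Q}\mathbf 1\{s\le\sigma_q\le t\}.$$

Take expectations, with $\mu$ the sum of the laws of $\sigma_1,\dots,\sigma_{Q-1}$. □

### C.2 An inequality for curves in Hilbert space

Write $M=2Q-1$.

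**Lemma 4.** Let $e_x$ be any bounded, strongly measurable Hilbert-space-valued function on $(0,1)$, and let $Y_x=\int_0^xe_s\,ds$. Suppose that a measurable function $a$ with values in $[0,1]$ and a measure $\mu$ of mass $Q-1$ satisfy (C.1) and $|\langle e_s,e_t\rangle|\le a(s)$ for $s\le t$. For $x_0\in[0,1]$, put

$$\ell=1-x_0,\qquad A=\int_0^{x_0}a,\qquad B=\int_{x_0}^1(1-a).$$

Then

$$\int_{x_0}^1\|Y_x\|^2dx\ge\frac{\ell^3}{3M^2}-\frac{2\ell^2}{M^2}(A+B).$$

*Proof.* We may assume $\ell>0$. We reflect the curve to make it periodic, and then bound its increments over windows of length $L=2\ell/M$.

For $t\in\mathbb R$, let $x(t)=x_0+\operatorname{dist}(t,2\ell\mathbb Z)$, and define

$$\widetilde Y(t)=\operatorname{sign}\Big(\sin\frac{\pi t}{2\ell}\Big)Y_{x(t)},\qquad \widetilde e(t)=\operatorname{sign}\Big(\cos\frac{\pi t}{2\ell}\Big)e_{x(t)}.$$

Both functions have period $4\ell$. The function $\widetilde Y$ has derivative $\widetilde e$ almost everywhere, and jumps of $\pm2Y_{x_0}$ at multiples of $2\ell$. Writing $\oint$ for an integral over one period, we have

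$$\oint\|\widetilde Y(t+L)-\widetilde Y(t)\|^2dt\le4\oint\|\widetilde Y\|^2=16\int_{x_0}^1\|Y_x\|^2dx.\tag{C.3}$$

Construct a periodic measure $\widetilde\mu$ as follows. On each interval $[j\ell,(j+1)\ell]$, place a copy of $\mu|_{[x_0,1]}$ through the map $x(\cdot)$. Add a unit mass at each odd multiple of $\ell$. The mass per period is at most $4(Q-1)+2=2M$.

Let $b(t)=1-a(x(t))$. For almost every $s<t$,

$$\langle\widetilde e(s),\widetilde e(t)\rangle\ge1-b(s)-b(t)-2\widetilde\mu[s,t].$$

Indeed, if $[s,t]$ contains an odd multiple of $\ell$, the right side is at most $-1$. Otherwise the two signs agree, the image of $[s,t]$ covers the interval between $x(s)$ and $x(t)$, and (C.1) applies.

For $W_t=\int_t^{t+L}\widetilde e$, double integration yields

$$\|W_t\|^2\ge L^2-2L\int_t^{t+L}b-4\int_{[t,t+L]}(u-t)(t+L-u)\,\widetilde\mu(du).$$

Since $\oint b=4B$ and $ML=2\ell$,

$$\oint\|W_t\|^2dt\ge4\ell L^2-8L^2B-4\cdot\frac{L^3}{6}\cdot2M=\frac43\ell L^2-8L^2B.$$

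It remains to account for the jumps. Because $L\le2\ell$, almost every window contains at most one. The windows containing a jump have starting points of total measure $2L$ per period. Also $|\langle Y_{x_0},W_t\rangle|\le LA$, so

$$\|W_t\pm2Y_{x_0}\|^2\ge\|W_t\|^2-4LA.$$

The left side of (C.3) is thus at least $\frac43\ell L^2-8L^2(A+B)$. Substituting $L=2\ell/M$ finishes the proof. □

### C.3 Lower bounds

Write $z=1-x$. Lemmas 2 and 3 give

$$9\zeta=3\int_0^1z^2a(x)\,dx+6\int_0^1\|Y_x\|^2dx.\tag{C.4}$$

We record two elementary inequalities.

First, $d=\int_0^12z\,d(x)\,dx$. The function $z(z-\sqrt d)\,[d(x)-\mathbf 1\{z<\sqrt d\}]$ is nonnegative, and integrating it gives

$$3\int_0^1z^2d(x)\,dx\ge d^{3/2}.\tag{C.5}$$

Second, let $\rho_i$ be the positive probabilities of the tie classes of $H_x$. Then $1-d(x)=\sum\rho_i^2$ and $1-a(x)=\sum\rho_i^3$. Hence

$$a(x)\ge1-\{1-d(x)\}^{3/2}\ge d(x).\tag{C.6}$$

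Dropping the last term of (C.4) now proves the inequality in part 1.

Under Assumption 3, put $c=2/M^2$, so that $9c_Q=1+c$. By (C.5), it suffices to prove

$$9\zeta\ge3(1+c)\int_0^1z^2d(x)\,dx.\tag{C.7}$$

*Case $Q\le2$.* For each triple, set $f_x=0$ if $\lambda(x)=\infty$, $f_x=1$ if $\lambda(x)=Q$, and $f_x=-1$ otherwise. By (C.2) and $|\Psi|\le1$, we have $\Psi(H_s,H_t)\ge f_sf_t$. Thus $\|Y_x\|^2\ge E(\int_0^xf)^2$.

Let $\sigma=\min_q\sigma_q$. Apply Lemma 4 to each scalar path $f$, using $|f|$ in place of $a$, mass $Q-1$ at $\sigma_1$, and $x_0=\sigma$. Here $A=B=0$, so

$$6\int_0^1\|Y_x\|^2dx\ge c\,E(1-\sigma)^3=3c\int_0^1z^2a(x)\,dx.$$

Together with (C.4) and (C.6), this gives (C.7).

*Case $Q\ge3$.* Now $c\le2/25$. By persistence, $a(x)$ and $d(x)$ are nondecreasing. Apply Lemma 4 with $x_0=\inf\{x:d(x)\ge1/2\}$, taking $x_0=1$ if the set is empty. We have

$$\ell^3=3\int_{x_0}^1z^2dx,\qquad \ell^2A\le\int_0^{x_0}z^2a\,dx,\qquad \ell^2B\le3\int_{x_0}^1z^2(1-a)\,dx.$$

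The last bound is Chebyshev's integral inequality, since $z^2$ and $1-a$ are both nonincreasing in $x$. Substitution in (C.4) yields

$$9\zeta\ge3\int_0^{x_0}z^2(1-2c)a\,dx+3\int_{x_0}^1z^2\{1+c-(1+6c)(1-a)\}\,dx.\tag{C.8}$$

For $x<x_0$, the concavity of $u\mapsto1-(1-u)^{3/2}$ and (C.6) give

$$a(x)\ge(2-2^{-1/2})\,d(x)\ge\tfrac97d(x).$$

Since $c\le2/25$, we have $\frac97(1-2c)\ge1+c$. Hence $(1-2c)a(x)\ge(1+c)d(x)$.

For $x>x_0$, (C.6) gives $1-a(x)\le\{1-d(x)\}/\sqrt2$. Since $c\le2/25$, we have $(1+6c)/\sqrt2\le1+c$. Hence the expression in braces in (C.8) is at least $(1+c)d(x)$. This proves (C.7).

### C.4 Upper bounds

The upper bound in part 2 is Theorem 1.

For part 3, Lemma 3 gives $\|Y_x\|^2\le2\int_0^x(x-s)a(s)\,ds$. Therefore $\int_0^1\|Y_x\|^2dx\le\int_0^1z^2a\,dx$, and (C.4) gives $3\zeta\le3\int_0^1z^2a\,dx$.

Let $S(x)=\Pr\{\min_qT_q\ge F^{-1}(x)\}$. With continuous event times, patients tie only if none of them has had an event, apart from a null set. Thus $a=1-S^3$ and $p=\int_0^12zS^2dx$.

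The function $3z^2-2z$ integrates to zero and is positive exactly when $x<1/3$. Since $S$ is nonincreasing,

$$\int_0^13z^2S^3dx\ge\int_0^12zS^3dx\ge p^{3/2},$$

where the last step is Jensen's inequality. Hence $3\zeta\le1-p^{3/2}$.

### C.5 Attainment

Let $\ell=\sqrt d$, and let $W$ be uniform on $(0,1)$. For $j=1,\dots,Q$, set

$$T_{Q-j+1}=\begin{cases}2j-1+W,&j\text{ odd},\\2j-W,&j\text{ even}.\end{cases}$$

Let $C$ be independent of $W$, with

$$\Pr(C=0)=1-\ell,\qquad\Pr(C=2)=\ell/M,\qquad\Pr(C=2j)=2\ell/M\quad(2\le j\le Q).$$

Assumption 4 holds, and a pair is decided with probability $\ell^2=d$. At follow-up $2j$, the comparison is $(-1)^{j-1}\operatorname{sign}(W-W')$.

On $[1-\ell,1]$, the function $y_x/(2W-1)$ first rises from 0 to $\ell/M$. It then moves back and forth between $\pm\ell/M$ at unit speed. Since $E(2W-1)^2=1/3$, Lemma 2 gives

$$\zeta=\frac{\ell^3}{9}+\frac{2\ell^3}{9M^2}=c_Qd^{3/2}.$$

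Letting $Q\to\infty$ also proves that $1/9$ is optimal in part 1.

To obtain all the other values, first move the positive follow-up times continuously, in probability mass, to $C=2$. This keeps $d$ fixed and takes $\zeta$ continuously to $d^{3/2}/3$.

Next use one informative tier, with $\Pr(C=2)=\varepsilon=1-\Pr(C=0)$ and $\varepsilon\in[\sqrt d,1]$. Choose its tie probability at follow-up 2 to be $p_\varepsilon=1-d/\varepsilon^2$.

For part 2, use the extremal outcome of Theorem 1, available from time 1. This gives $\zeta=\varepsilon^3\zeta^*(p_\varepsilon)$.

For part 3, use an event time that is infinite with probability $\sqrt{p_\varepsilon}$ and otherwise uniform on $(1,2)$. This gives $\zeta=\varepsilon^3(1-p_\varepsilon^{3/2})/3$.

Each expression runs continuously from $d^{3/2}/3$ to the required upper endpoint. The intermediate value theorem completes the proof. □

## D. Proofs of Propositions 1 and 2

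*Proposition 1.* By persistence, $h_{Q,u}$ has a pointwise limit as $u\to\infty$, and this limit is a weak order. Replace the last tier, at every follow-up time, by this limit, breaking its ties with independent uniform patient labels.

The new rule has $Q$ persistent tiers and almost surely no ties. It agrees with the original rule on every originally decided pair, so it preserves every cycle. For the new rule, Lemma 1 and Theorem 2 give

$$t_{\rm cyc}=\frac{1-3\zeta}{4}\le\frac{1-3c_Q}{4}=\frac{2Q(Q-1)}{3(2Q-1)^2}.$$

The construction in C.5 with $d=1$ attains equality. Under Assumption 2 alone, break the ties of each $h_u$ with the labels and use $\zeta\ge1/9$. □

*Proposition 2.* The upper bound follows from the orthogonality of the Hoeffding decomposition and $\operatorname{Var}h_{11}=d-\Delta\tau^2$.

For the lower bound, fix $x$ and let $X,X'$ be treated and control histories. Put

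$$f(\omega)=EH_x(\omega,X),\qquad f'(\omega)=EH_x(\omega,X'),\qquad v(x)=Ef'(X)^2+Ef(X')^2.$$

Let $a_j$ be the probability that $j$ treated and $3-j$ control patients are not all tied by $H_x$. The identity $\Psi(g,g)=\mathbf 1\{g\ne0\}$ gives

$$a_1=Ef'(X)^2+2E\{f(X')f'(X')\},\qquad a_0=3Ef'(X')^2.$$

Consequently,

$$0\le E\{f(X')-f'(X')\}^2=v(x)-a_1+a_0/3.$$

By symmetry, $v(x)\ge a_2-a_3/3$.

If the tie classes have probabilities $\rho_i,\rho_i'$ in the two arms, then $a_j=1-\sum_i\rho_i^j(\rho_i')^{3-j}$. The inequality $\rho^3+\rho'^3\ge\rho^2\rho'+\rho\rho'^2$ gives $a_0+a_3\le a_1+a_2$. Averaging the two bounds on $v(x)$ yields

$$v(x)\ge\frac{a_1+a_2}{3}\ge\frac23d(x),$$

where $d(x)$ now refers to a treated–control pair.

Apply Lemma 2 to each arm and then use (C.5), whose proof is unchanged:

$$\xi_{10}+\xi_{01}+2\Delta\tau^2\ge\int_0^1z^2v(x)\,dx\ge\tfrac29d^{3/2}.\qquad\square$$

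## E. Proof of Theorem 3

Put $\xi=\xi_{10}+\xi_{01}$.

**Lemma 5.** For any sequence of win rules and distributions, suppose that C1 holds, $N\xi\to\infty$ and $\Delta\tau=O(\sqrt{\xi/N})$. Then the normal approximation of Theorem 3 holds for $(Z_k-\Delta\tau\sqrt{I_k})_{k\le K}$, and $I_k\operatorname{se}(h)^2\to1$ in probability.

*Proof.* Write the Hoeffding decomposition as

$$h_{ij}=\Delta\tau+\psi_i+\psi_j'+R_{ij}.$$

Here $|\psi_i|,|\psi_j'|\le2$, and the $R_{ij}$ are centered and uncorrelated with variance at most 1. By C1, $I_k^{-1}$ has exact order $\xi/N$. At analysis $k$, the average $\bar R$ has variance at most $1/(m_kn_k)=o(\xi/N)$.

The vector with coordinates $\sqrt{I_k}(\bar\psi_{m_k}+\bar\psi'_{n_k})$ has covariance $\Sigma$. It is a sum of independent vectors bounded by $O\{(N\xi)^{-1/2}\}$. Along any subsequence on which $\Sigma$ converges, Lindeberg's theorem gives the corresponding normal limit. Its marginals are continuous, so convergence is uniform over rectangles.

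The map $\operatorname{se}$ is a seminorm, and $E\operatorname{se}(R)^2\le2/(m_kn_k)=o(\xi/N)$. Since $E\psi_1^4\le4\xi$, the sample variance of the $\psi_i$ equals $\xi_{10}+O_P(\sqrt{\xi/N})=\xi_{10}+o_P(\xi)$. The same holds for the control arm. Hence $I_k\operatorname{se}(h)^2\to1$, which proves the claim for the NB.

For the WR, let $\hat d=U_w+U_l$ and $\hat\rho=\Delta U/\hat d$. As $d\ge\xi$ and $\operatorname{Var}\hat d=O(d/N)$, we have $\hat d/d\to1$ in probability. It follows that

$$\hat\rho=O_P\big(\sqrt{\xi/N}/d\big)=o_P(1).$$

Direct calculation gives

$$\log\Theta U=\log\frac{1+\hat\rho}{1-\hat\rho},\qquad \frac{\varphi_w}{U_w}-\frac{\varphi_l}{U_l}=\frac{2(h-\hat\rho|h|)}{\hat d(1-\hat\rho^2)}.\tag{E.1}$$

The row and column means of $|h|$ lie in $[0,1]$, so $\operatorname{se}(|h|)^2\le\hat d(1/m_k+1/n_k)$. Therefore

$$|\hat\rho|\operatorname{se}(|h|)=O_P\{\sqrt{\xi/N}\,(Nd)^{-1/2}\}=o_P(\sqrt{\xi/N}).$$

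By (E.1), the WR statistic equals the NB statistic times $1+o_P(1)$. □

Under the hypotheses of Theorem 3, Proposition 2 gives $N\xi\ge\frac29Nd^{3/2}\to\infty$. Lemma 5 then proves the positive assertion.

For sharpness, take $m=n=N/2$. Let $T=1$ with probability $1/n$, and let $T$ be uniform on $(3,4)$ otherwise. Independently, let $C=5$ with probability $\varepsilon=(\kappa/N)^{1/3}$, and $C=2$ otherwise. Then $d\sim\varepsilon^2$, so $Nd^{3/2}\to\kappa$.

The numbers of early events in the two arms converge to independent Poisson variables $J_1,J_0$ with mean 1. These events contribute their difference to $n\Delta U$.

Now consider comparisons between two later events. Their Hoeffding projections are bounded by $\varepsilon\to0$ and have variance asymptotic to $\varepsilon^3/3$. Their degenerate part contributes variance at most $\varepsilon^2$ to $n\Delta U$. Conditioning on the early events therefore gives

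$$\big(n\Delta U,\ n^2\operatorname{se}(h)^2\big)\Rightarrow\big(J_0-J_1+\sqrt{\kappa/3}\,G,\ J_0+J_1+\kappa/3\big),$$

with $G$ an independent standard normal variable.

Given $J=J_0+J_1$, the difference $J_0-J_1$ is a sum of $J$ independent random signs. The limit of the NB statistic thus has fourth moment

$$3-2E\{J/(J+\kappa/3)^2\}<3,$$

so it is not standard normal. The WR statistic has the same limit by (E.1), since $Nd\to\infty$. □

## F. Proof of Theorem 4

The identity $\Delta\tau=d\tanh(\frac12\log\Theta\tau)$ gives $\sqrt N\Delta\tau\to\gamma(1-p)/2$. It suffices to work along subsequences on which

$$(1-\eta)\xi_{10}+\eta\xi_{01}\to v_0.$$

If $v_0>0$, then $I_k/N\to s_k\eta(1-\eta)/v_0$, and Lemma 5 shows that the power tends to $\mathcal P(v_0)$.

If $v_0=0$, the decomposition in Lemma 5 gives $\sqrt N\Delta U\to\gamma(1-p)/2$ and $\sqrt N\operatorname{se}(h)\to0$ in probability. By (E.1), both test statistics tend to $+\infty$, so the power tends to 1.

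Since $\mathcal P$ is decreasing, it remains to bound $v_0$.

Under C2, let $\zeta_N$ and $p_N$ be the variance parameter and tie probability for two control patients. Condition the difference $h(\mathcal D,\mathcal D')-h(\mathcal D^\circ,\mathcal D')$ first on $(\mathcal D,\mathcal D^\circ)$ and then on $\mathcal D'$. Boundedness and C2 give

$$\xi_{10}-\zeta_N\to0,\qquad\xi_{01}-\zeta_N\to0,\qquad p_N\to p.$$

Thus $v_0=\lim\zeta_N$. Theorems 1 and 2, with continuity of their bounds in $p$, prove cases 1 and 2 and the upper limit. In case 3, Proposition 2 gives $v_0\le(1-p)/2$ directly.

For attainment under C2, take the relevant extremal distribution of Theorem 1 or Section C.5 as the control arm. Under that distribution, let $g(X)=E\{h(\mathcal D,\mathcal D')\mid X\}$. In each construction $Eg^2>0$; for the lower extremal, $g=2\int_0^1y_x\,dx=(\ell/M)^2(2W-1)$.

Give the treated history density $1+bN^{-1/2}g$ relative to the control history, keeping the same censoring. Then C2 holds and $\Delta\tau=bN^{-1/2}Eg^2$. The choice $b=\gamma(1-p)/(2Eg^2)$ gives the required alternative.

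For case 3, use three ordered categories. Place all control patients in the middle category, and give treated patients probabilities $\tau_l$, $1-d$ and $\tau_w$. Then $\xi_{01}=0$ and $\xi_{10}=d-\Delta\tau^2$, so $v_0=(1-p)/2$. □
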